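# Spike-Based Expectation Maximization Approaches Its Equilibria Unless the Lower Weight Bound Blocks It: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Nessler, Pfeiffer, Buesing and Maass studied spike-timing-dependent plasticity (STDP) in a stochastic winner-take-all circuit with independent input samples, Robbins–Monro learning rates and weights clipped to a box. Their main theorem asserts that the weights converge almost surely to the set of equilibria in the box, and that the stable equilibria are the local maxima of the likelihood over normalized weights. We replace their two-stage analysis of limit sets, and the stochastic approximation theorem behind it, by one explicit Lyapunov function and an elementary estimate. The convergence claim needs one correction, since a counterexample shows that it is false as printed. We prove that, almost surely, it holds if and only if the weights have no limit point at which the mean update pushes a weight through its lower bound. The claim about stable equilibria is proved unchanged, with stability understood as Lyapunov stability under the mean dynamics.

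## Author Summary

In the circuit studied here, STDP does two jobs at once. It normalizes the weights, so that they can be read as log-probabilities, and it fits these probabilities to the input. The existing convergence argument treats the two jobs separately and then combines them. We show that one quantity, a penalized log-likelihood, measures progress on both. This gives a short proof that, for independent inputs and suitably decaying learning rates, the weights approach the equilibria of the learning rule unless their lower bound stops them. An example shows that this exception cannot be removed.

## Introduction

Spike-based Expectation Maximization (SEM) interprets STDP in a winner-take-all (WTA) circuit as online learning of a mixture model [1,2]. Its mathematical basis is Theorem 1 of Nessler et al. [1]. The formal version of that theorem, given in their Methods, concerns weights that are clipped to a box $B$ containing all finite maxima of the likelihood. It makes two claims: the weights converge with probability 1 to the set $S_B$ of equilibria in $B$, and the stable points of $S_B$ are the constrained local maxima of the likelihood.

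The argument in [1] first uses a theorem of Kushner and Yin [3] to pass to an ordinary differential equation (ODE). It then shows that the trajectories of the ODE approach the manifold of normalized weights. On that manifold it uses Lagrange multipliers and tangent projections to show that the likelihood increases. Finally it combines the limit sets from these two stages.

We show in this article that a single function increases along the mean update throughout $B$, whether or not the weights are normalized. Convergence can then be read off the weight sequence itself. No ODE or stochastic approximation theorem is needed, and the only results quoted are the convergence of $L^2$-bounded martingales and Sard's theorem [4]. Together with the Łojasiewicz inequality [5], the same function gives the claim about stable points, for which [1] has no separate argument.

We do not prove the first claim in its printed form, because that form is false. The ODE in [1] omits the effect of clipping, which is legitimate only at points where the mean update does not point out of $B$. We prove the claim for almost every run whose limit points are all of this kind, and it fails for every other run. This proviso is therefore the weakest possible, and we make no further assumption.

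## Results

We first recall the learning process and introduce the Lyapunov function. We then state the theorem, followed by the example that makes its proviso necessary. All proofs are in Methods. The proof of the theorem does not depend on the example.

### Definition of the learning process

**Circuit and plasticity.** The $n$ input neurons are partitioned into groups $G_1,\dots,G_m$. An input is a vector $y\in\{0,1\}^n$ with exactly one 1 in each group. We write $\mathrm E$ for the expectation under an arbitrary input distribution $p^*$. For weights $w\in\mathbb R^d$, $d=K(n+1)$, the $K$ output neurons have potentials and firing probabilities

$$u_k=w_{k0}+\sum_{i=1}^n w_{ki}y_i,\qquad q_k=\frac{e^{u_k}}{\sum_l e^{u_l}}. \tag{1}$$

At each step an input is drawn from $p^*$, independently of the past, and one output neuron fires, chosen with probabilities $q_k$. Let $z_k$ be the indicator that neuron $k$ fires. The weights change by

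$$\Delta w_{k0}=z_ke^{-w_{k0}}-1,\qquad \Delta w_{ki}=z_k\,(y_ie^{-w_{ki}}-1), \tag{2}$$

$$w^{(t+1)}=\Pi\big(w^{(t)}+\eta_t\,\Delta w^{(t)}\big),\qquad \sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty. \tag{3}$$

Here $(\eta_t)$ is a fixed nonnegative sequence, and $\Pi$ clips coordinatewise to $B=[-w_{\min},0]^d$. Since $w^{(1)}\in B$, we may assume $w^{(0)}\in B$.

**Equilibria and likelihood.** Put

$$\pi_k=e^{w_{k0}},\qquad \mu_{ki}=e^{w_{ki}},\qquad a_k=\mathrm E[q_k],\qquad a_{ki}=\mathrm E[y_iq_k].$$

The mean $g(w)$ of the update in Eq. (2) has the components

$$g_{k0}=\frac{a_k}{\pi_k}-1,\qquad g_{ki}=\frac{a_{ki}}{\mu_{ki}}-a_k. \tag{4}$$

The set of equilibria is $S_B=\{w\in B: g(w)=0\}$. Its defining equations $\pi_k=a_k$ and $\mu_{ki}=a_{ki}/a_k$ are the fixed point equations of Expectation Maximization (EM). The expected log-likelihood is

$$L(w)=\mathrm E\Big[\log\sum_ke^{u_k}\Big]-\log Z,\qquad Z=\sum_k\pi_k\prod_jZ_{kj},\qquad Z_{kj}=\sum_{i\in G_j}\mu_{ki}. \tag{5}$$

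We denote by $H$ the manifold of normalized weights, on which $\sum_k\pi_k=1$ and all $Z_{kj}=1$. The fixed point equations give $S_B\subset H$.

**Blocked points.** We call $w\in B$ *blocked* if some coordinate $\alpha$ has $w_\alpha=-w_{\min}$ and $g_\alpha(w)<0$. These are exactly the points at which $g$ points out of $B$, because Eq. (4) gives $g_\alpha(w)\le0$ whenever $w_\alpha=0$.

### One function measures both normalization and learning

Let $h_k=\sum_{i=1}^n\mu_{ki}-m$ be the total normalization error of neuron $k$, and define

$$V(w)=\mathrm E\Big[\log\sum_ke^{u_k}\Big]+1-\sum_k\Big(\pi_k(1+h_k)+\frac\lambda2h_k^2\Big). \tag{6}$$

This function is real analytic and equals $L$ on $H$. If the constant $\lambda$ is large enough, then $\nabla V\cdot g>0$ on all of $B\setminus S_B$, and $\nabla V=0$ on $S_B$ (Lemma 1 in Methods).

### Convergence and stability

The word "stable" is not defined in [1]. We use it in the sense of Lyapunov: an equilibrium is stable if solutions of $\dot w=g(w)$ remain in any prescribed neighborhood of it, provided that they start close enough.

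**Theorem 1:** *Consider the process in Eqs. (1)–(3), for any $p^*$, any $w_{\min}>0$ and any initial weights.*

*(a) With probability 1, $\operatorname{dist}(w^{(t)},S_B)\to0$ if and only if no limit point of $(w^{(t)})$ is blocked. In particular, $\operatorname{dist}(w^{(t)},S_B)\to0$ on almost every run that is clipped at the lower bound only finitely often.*

*(b) The stable points of $S_B$ are exactly the local maxima of $L$ on $H$ that lie in $B$.*

If $B$ contains all local maxima of $L$ on $H$, as assumed in [1], then (b) is the second claim of that paper. Neither part requires the equilibria to be isolated or to lie in the interior of $B$.

The idea behind (a) is that whenever the weights pass close to an unblocked point outside $S_B$, the next few updates raise $V$. Hence $V$ cannot keep descending through a level that contains no equilibrium, and almost every level is of this kind. So $V$ converges, which leaves no room for infinitely many such passages.

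### Example: The lower bound can trap the weights

One might hope that a box containing all maxima rules out blocked limit points. This fails even when the likelihood has a finite global maximum and the box is arbitrarily large.

**Proposition 2:** *For $K=2$ there is an input distribution such that $L$ attains its supremum on $H$ and, for every sufficiently large $w_{\min}$, the following hold.*

*(i) All local maxima of $L$ on $H$ lie in the interior of $B$.*

*(ii) For a nonempty open set of initial weights, and all learning rates with sufficiently small $\sum_t\eta_t^2$, the weights stay forever in a compact set disjoint from $S_B$ with probability at least $0.99$.*

In this example every input bit is presented twice. If the two neurons divide the inputs according to one bit, the wrong neuron fires so rarely that depression outweighs potentiation at four synapses, even at the lower bound.

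## Discussion

The simplification has two sources. First, Eq. (6) removes the distinction between normalized and unnormalized weights from the convergence proof. One computation replaces the Lagrange multipliers, the attraction to $H$, the ascent within $H$ and the combination of limit sets. Second, a first-order estimate over a short time window replaces the ODE method, and it handles clipping by a comparison of signs.

Like the formal theorem in [1], Theorem 1 concerns convergence to a set. It does not assert convergence to a single point or avoidance of saddle points. The informal version in the Results of [1] speaks of convergence to the set of local maxima, and Proposition 2 refutes that version as well. We do not determine the long-term behavior of runs that have blocked limit points.

### Prior related work

The only earlier convergence arguments for this rule that we know of are the sketch in [2] and the proof in [1]. Our Eq. (7) is a summed form of Eqs. (60)–(61) of [1], and the sum of squares in our Eq. (9) occurs, for normalized weights, in their Eq. (63). Both are derived afresh below.

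The function $V$ is an augmented Lagrangian with state-dependent multipliers, an idea due to Fletcher [6]. Such functions have been used to analyze stochastic algorithms that satisfy their constraints only in the limit [7,8]. What is particular to SEM is that the prior $\pi_k$ can serve as the multiplier, and that one penalty per neuron suffices.

Short windows along convergent subsequences, combined with level crossings, are a classical technique in stochastic approximation; see Chen [9] and, for stochastic EM, Delyon, Lavielle and Moulines [10]. Borowski and Miasojedow [11] give a detailed justification of the ODE method for projections onto a box. They use, as we do, that clippings of one coordinate at nearby times occur at the same bound. Our stability argument adapts that of Absil and Kurdyka [12] for analytic gradient flows.

Cappé and Moulines [13] prove convergence of a different online EM algorithm, assuming among other things that its iterates stay away from the boundary of their domain. It is well known that likelihood maxima of discrete mixtures can lie on the boundary of the parameter space [14,15]. The trap in Proposition 2 is a related boundary effect.

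## Methods

Let $N=[-w_{\min}-1,\,1]^d$, a compact neighborhood of $B$. Each $a_k$ is positive and continuous, so we can fix $\lambda$ such that

$$\lambda a_k\ge2\pi_k\quad\text{on }N\text{ for all }k.$$

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### Details to the Lyapunov function

**Lemma 1:** *On $N$ we have $\nabla V\cdot g\ge c\,|g|^2$ and $|\nabla V|\le C\,|g|$. In particular, $S_B$ is the set of critical points of $V$ in $B$.*

**Proof:** Every input has $m$ active neurons, so $\sum_ia_{ki}=ma_k$. Eq. (4) therefore gives

$$\sum_{i=1}^n\mu_{ki}\,g_{ki}=-a_kh_k. \tag{7}$$

The first term of $V$ has the partial derivatives $a_k$ and $a_{ki}$. Hence

$$\frac{\partial V}{\partial w_{k0}}=\pi_k(g_{k0}-h_k),\qquad \frac{\partial V}{\partial w_{ki}}=\mu_{ki}\,(g_{ki}+\pi_kg_{k0}-\lambda h_k). \tag{8}$$

Eq. (7) shows that $|h_k|\le C|g|$, and the bound on $|\nabla V|$ follows. Eqs. (7) and (8) also give

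$$\nabla V\cdot g=\sum_k\Big(\pi_kg_{k0}^2+\sum_{i=1}^n\mu_{ki}g_{ki}^2-(1+a_k)\pi_kg_{k0}h_k+\lambda a_kh_k^2\Big). \tag{9}$$

Since $a_k\le1$, the mixed term has absolute value at most

$$2\pi_k|g_{k0}h_k|\le\tfrac12\pi_kg_{k0}^2+2\pi_kh_k^2\le\tfrac12\pi_kg_{k0}^2+\lambda a_kh_k^2.$$

All $\pi_k$ and $\mu_{ki}$ are bounded away from 0 on $N$, so $\nabla V\cdot g\ge c|g|^2$. ∎

### Details to Convergence

The updates are bounded on $B$ and $\sum_t\eta_t^2<\infty$. The accumulated noise

$$\xi_t=\sum_{r<t}\eta_r\big(\Delta w^{(r)}-g(w^{(r)})\big) \tag{10}$$

is thus an $L^2$-bounded martingale, and it converges almost surely. We fix a run on which it converges and write $V_t=V(w^{(t)})$. The rest of the proof is deterministic.

**Lemma 2:** *Suppose that $w^{(s)}\to\hat w$ along a sequence of times $s\to\infty$, where $\hat w$ is neither blocked nor in $S_B$. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $s$ in the sequence, the values $V_t$ with $t>s$ rise above $V(\hat w)+\gamma$ before they fall below $V(\hat w)-\varepsilon$.*

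**Proof:** Let $\delta>0$ be small. Take $s$ in the sequence so large that $|w^{(s)}-\hat w|$, $\eta_t$ and $|\xi_t-\xi_s|$ are at most $\delta^2$ for all $t\ge s$. Put $\tau_t=\sum_{s\le r<t}\eta_r$, and let $s'$ be the first time with $\tau_{s'}\ge\delta$. We consider times $s\le t\le s'$. The constants in $O(\cdot)$ do not depend on $\delta$, $s$ or $t$.

Step $r$ moves the weights by $O(\eta_r)$, so $w^{(t)}=\hat w+O(\delta)$ and $g(w^{(t)})=g(\hat w)+O(\delta)$. Summing Eq. (3) gives

$$w^{(t)}=\hat w+\tau_t\,g(\hat w)+R^{(t)}+O(\delta^2), \tag{11}$$

where $R^{(t)}$ is the sum of the corrections made by clipping since time $s$.

We claim that $R^{(t)}=O(\delta^2)$. A coordinate $R_\alpha$ starts at 0 and changes only when $w_\alpha$ is clipped, so it suffices to bound it immediately after such a clipping. For small $\delta$, the weight $w_\alpha$ can be clipped only at a bound on which $\hat w_\alpha$ lies. Then $w^{(t)}_\alpha=\hat w_\alpha$, and Eq. (11) becomes

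$$\tau_t\,g_\alpha(\hat w)+R^{(t)}_\alpha=O(\delta^2).$$

At the upper bound both terms on the left are nonpositive. At the lower bound both are nonnegative, because $\hat w$ is not blocked. Either way each term is $O(\delta^2)$, which proves the claim.

Taylor's formula now gives $V_t=V(\hat w)+\tau_t\beta+O(\delta^2)$, where $\beta=\nabla V(\hat w)\cdot g(\hat w)$ is positive by Lemma 1. Choose $\delta$ so small that the error term is less than $\min(\varepsilon,\delta\beta/2)$ in absolute value, and take $\gamma=\delta\beta/2$. ∎

**Proof of Theorem 1(a):** A blocked point lies outside the closed set $S_B$, so a run with a blocked limit point does not converge to $S_B$.

Conversely, suppose that no limit point is blocked, but that some limit point $\hat w$ lies outside $S_B$. By Lemma 2,

$$\liminf_t V_t\le V(\hat w)<\limsup_t V_t. \tag{12}$$

Sard's theorem [4] states that the critical values of a $C^\infty$ function $\mathbb R^d\to\mathbb R$ form a set of Lebesgue measure zero. By Lemma 1 we can thus choose a level $\ell\notin V(S_B)$ and an $\varepsilon>0$ with

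$$\liminf_t V_t<\ell-\varepsilon<\ell<\limsup_t V_t.$$

There are infinitely many times $s$ such that $V_s\ge\ell$ and the subsequent values stay below $\ell$ until they have fallen below $\ell-\varepsilon$. Along these times $V_s\to\ell$, because $V_{s+1}-V_s\to0$. Along a subsequence, $w^{(s)}$ converges to a point at which $V=\ell$. This point is neither blocked nor in $S_B$. By Lemma 2, for large $s$ the subsequent values rise above $\ell$ before they fall below $\ell-\varepsilon$, a contradiction.

Thus all limit points lie in $S_B$, and compactness of $B$ gives $\operatorname{dist}(w^{(t)},S_B)\to0$.

The absence of blocked limit points was used only to control clipping at the lower bound in Lemma 2. The argument therefore also applies to any run on which such clipping eventually stops. ∎

**Remark.** For runs on which clipping eventually stops, Sard's theorem is not needed. For large $t$, the increment $V_{t+1}-V_t$ is then the sum of the nonnegative term $\eta_t\nabla V\cdot g$, an increment of an $L^2$-bounded martingale, and $O(\eta_t^2)$. The bounded sequence $V_t$ thus converges almost surely on this event, which already contradicts Eq. (12).

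### Details to Stability

**Proof of Theorem 1(b):** We first show that a point $\hat w\in H\cap B$ is a local maximum of $L$ on $H$ if and only if it is a local maximum of $V$ on $\mathbb R^d$. The "if" direction holds because $V=L$ on $H$.

For the converse, note that near $\hat w$ we have $|h_k|\le1$, and so

$$\prod_jZ_{kj}\le \prod_je^{Z_{kj}-1}=e^{h_k}\le1+h_k+h_k^2.$$

Together with $\log Z\le Z-1$ and $\pi_k\le\lambda/2$, this gives $V\le L$ near $\hat w$. Define $\bar w\in H$ by $\bar\pi_k=\pi_k\prod_jZ_{kj}/Z$ and $\bar\mu_{ki}=\mu_{ki}/Z_{kj}$ for $i\in G_j$. The map $w\mapsto\bar w$ is continuous and fixes $\hat w$. It divides every $e^{u_k}$ by $Z$, so it preserves $L$. For $w$ near $\hat w$ we obtain

$$V(w)\le L(w)=L(\bar w)\le L(\hat w)=V(\hat w).$$

By Lemma 1, local maxima of $V$ in $B$ belong to $S_B\subset H$. It remains to show that a point $\hat w\in S_B$ is stable exactly when it is a local maximum of $V$. Here we follow [12].

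Put $D=V-V(\hat w)$. The Łojasiewicz inequality [5] states that, for a real analytic function $V$ with a critical point $\hat w$, there are $\theta\in(0,1)$ and $c>0$ such that $|\nabla V|\ge c|D|^\theta$ on some open ball $U$ around $\hat w$. We take $U\subset N$. By Lemma 1, solutions of $\dot w=g(w)$ satisfy

$$\dot D\ge c\,|\dot w|^2,\qquad |\dot w|\ge c\,|D|^\theta \tag{13}$$

while they are in $U$.

If $\hat w$ is not a local maximum, there are starting points arbitrarily close to it with $D=D_0>0$. By Eq. (13), $D$ then grows at a rate of at least $cD_0^{2\theta}$ while the solution is in $U$. Since $D$ is bounded on $U$, the solution leaves $U$. Thus $\hat w$ is unstable.

If $\hat w$ is a local maximum, shrink $U$ so that $D\le0$ on $U$. Points of $U$ with $D=0$ are local maxima of $V$, hence equilibria. Where $D<0$, Eq. (13) bounds $|\dot w|$ by a constant times the rate of decrease of $|D|^{1-\theta}$. A solution that starts with $D=D_0$ therefore travels a distance of at most $C|D_0|^{1-\theta}$ as long as it stays in $U$. This bound tends to 0 as the starting point tends to $\hat w$, so $\hat w$ is stable. ∎

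### Details to the Example

**Proof of Proposition 2:** Let $M=30$ and let $\sigma$ be a fair bit. Let $b_1,\dots,b_M$ be copies of $\sigma$, each flipped independently with probability $1/4$. Encode every $b_j$ by two separate groups of two input neurons, so that $m=2M$. Any two of the bits differ with probability $3/8$, and every vector $b$ has probability at least $4^{-M}$.

**The supremum is attained.** On $H$ we have

$$L=\mathrm E\Big[\log\sum_{k=1}^2\pi_kf_k(b)f_k'(b)\Big],$$

where $f_k$ and $f_k'$ are the product distributions that neuron $k$ assigns to the two copies of $b$. If the $\pi_k$ and $\mu_{ki}$ are allowed to vanish, $L$ becomes an upper semicontinuous function on a compact set, and it attains its maximum. We show that no parameter vanishes there.

Let $\varphi$ be the binary entropy in nats. Take $\pi_k=1/2$, and let $f_k=f_k'$ be the two conditional laws of $b$ given $\sigma$. This yields

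$$L\ge-\log2-2M\varphi(1/4)>-34.5.$$

If some parameter vanishes, one term of the mixture vanishes on an event $A=\{b_j=v\}$ of probability $1/2$. On $A$ the mixture is at most $f_lf_l'$, where $l$ is the other neuron. Gibbs' inequality, applied to each of the remaining bits, bounds the conditional mean of its logarithm by $-2(M-1)\varphi(3/8)$.

On the complement $A^c$ we bound the mixture by $4\cdot\frac{f_1+f_2}2\cdot\frac{f_1'+f_2'}2$. Given $A^c$ and $\sigma$, the vector $b$ has entropy $(M-1)\varphi(1/4)$. Gibbs' inequality thus bounds the conditional mean of the logarithm by $\log4-2(M-1)\varphi(1/4)$. Averaging the two cases gives

$$L\le\log2-(M-1)\big(\varphi(3/8)+\varphi(1/4)\big)<-34.7.$$

The maximum is therefore attained on $H$.

**All local maxima lie in one box.** Consider a local maximum of $L$ on $H$. It is an equilibrium, by Theorem 1(b) applied to a box that contains it. Fix $k$ and $j$. Neuron $k$ then assigns the same mean $\mu=\mathrm E[q_kb_j]/\pi_k$ to both copies of $b_j$. With $\rho=\pi_k\mu(1-\mu)$ and $X=q_k|b_j-\mu|$, the fixed point equations give

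$$\mathrm E[q_k(b_j-\mu)^2]=\rho,\qquad \mathrm E[X]=2\rho.$$

Move within $H$ by adding $\tau$ to the log-odds that neuron $k$ assigns to both copies. This multiplies $e^{u_k}$ by $r(\tau)=e^{2\tau b_j}/(1-\mu+\mu e^\tau)^2$, and changes $L$ by $\mathrm E[\log(1-q_k+q_kr(\tau))]$. We have $r'(0)=2(b_j-\mu)$ and $r''(0)=4(b_j-\mu)^2-2\mu(1-\mu)$. The second derivative of $L$ at $\tau=0$ is thus $2\rho-4\mathrm E[X^2]$, and it cannot be positive. Since $X\le4^M\mathrm E[X]$, we obtain

$$2\rho\le4\,\mathrm E[X^2]\le16\cdot4^M\rho^2.$$

Hence $\rho\ge4^{-M}/8$. Each of $\pi_k$, $\mu$ and $1-\mu$ lies in $[\rho,1)$, so (i) holds whenever $w_{\min}>\log(8\cdot4^M)$.

**The trap.** Assign the inputs with $b_1=1$ to neuron 1 and those with $b_1=0$ to neuron 2. Each output neuron has two synapses that signal the value of $b_1$ assigned to the other one. Call these four weights the *cross weights*. Let $T\subset B$ be the compact set on which the cross weights are at most $-w_{\min}+2$ and all other weights are at least $-3$.

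Put $\epsilon=e^{-w_{\min}}$. On $T$, the assigned neuron has potential at least $-3(m+1)$, and the other neuron has potential at most $4-2w_{\min}$. The latter thus fires with probability $O(\epsilon^2)$, with an absolute constant. It follows that $a_k=\frac12+O(\epsilon^2)$, that $a_{ki}=O(\epsilon^2)$ for the cross weights, and that $a_{ki}\ge\frac3{16}-O(\epsilon^2)$ for all other synapses. For large $w_{\min}$, Eq. (4) has two consequences on $T$:

- Every cross weight has mean update $-\frac12+O(\epsilon)<0$. In particular, $T\cap S_B=\emptyset$.
- Every other weight, including $w_{k0}$, has positive mean update whenever it is at most $-2$, because $3e^2/16>1/2$ and $e^2/2>1$.

Start with the cross weights below $-w_{\min}+1$ and the other weights above $-2$. If $\sum_t\eta_t^2$ is small enough, every step has length less than $1/3$, and Doob's maximal inequality gives $\sup_t|\xi_t|<1/3$ with probability at least $0.99$. We show that on this event the weights never leave $T$.

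Suppose that the first exit occurs through a cross weight. Consider the last earlier time at which this weight was at most $-w_{\min}+1$. The next step raises it by less than $1/3$. From then until the exit, its mean update is negative, clipping does not raise it, and the noise adds less than $2/3$ in total. It therefore stays below $-w_{\min}+2$, a contradiction. The same argument with reversed signs keeps every other weight above $-3$. This proves (ii). ∎
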